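\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\mathbb E_t}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eo}{\varepsilon_{\rm opt}}
\newcommand{\es}{\varepsilon_{\rm stat}}
\allowdisplaybreaks
\title{Faster Last-Iterate Convergence of Clipped SGD\\ with Small Clipping Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
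We improve the high-probability last-iterate rate of clipped SGD for smooth convex objectives when the noise has a bounded central $p$-th moment, $1<p\le2$. With $\ell\asymp\log(1/\delta)$, the best previous bound is $O(LR^2\ell/T+\sigma R(\ell/T)^{(p-1)/p})$. We remove the confidence factor from its first term and obtain $O(LR^2/T+\sigma R(\ell/T)^{(p-1)/p})$. Linear decay gives this rate for $\ell\le\sqrt T$, and step decay gives it for $\ell$ up to order $T/\log^2T$. A lower bound shows that no choice of learning rates and clipping levels improves the order of the first term while preserving the second. When the noise is small, a schedule with clipped long steps reduces the first term to $\widetilde O(LR^2/T^{1.27})$ at the price of a larger noise term. All upper bounds hold with $\ell+q$ in place of $\ell$ when an adversary replaces $q$ gradients.
\end{abstract}

\section{Introduction}
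We consider the problem
\[
\min_{x\in\R^d}f(x),
\]
where $f$ is convex and $L$-smooth, and the gradient noise may have infinite variance. Write $a=(p-1)/p$ and $\ell=\log(8/\delta)$. Jiang, Bai and Li \cite[Theorem~1]{jiang} and Liu \cite[Theorem~2]{liu} proved that, with probability $1-\delta$, the last iterate of clipped SGD with linear decay has error
\begin{equation}\label{eq:old}
O\bigl(LR^2\ell/T+\sigma R(\ell/T)^a\bigr).
\end{equation}
This matches the bound for averaged outputs \cite{nguyen}. To our knowledge, it is the best last-iterate bound for clipped SGD in this setting. Its second term is statistically optimal \cite[Proposition~1]{jiang}.

This paper improves the first term, under the same assumptions and with the same update. The analyses behind \eqref{eq:old} keep the clipping level above the norm of the true gradient, which leads to learning rates of order at most $1/(L\ell)$. We allow a level as small as $LR/\ell$. The true gradient is then clipped too, so the effective learning rates are random, and the deterministic weights of earlier last-iterate proofs \cite{zamani,liuzhou,jiang} no longer apply directly. We treat linear decay, step decay and long steps in turn, then allow corrupted gradients, and finally give a lower bound. The results are listed in Table~\ref{tab}.

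\begin{table}[t]
\centering\small
\caption{Last-iterate error of clipped SGD after $T$ oracle calls, up to constants. Here $\rho=1+\sqrt2$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Objective error & Condition\\
\midrule
Linear decay \cite{jiang,liu} & $LR^2\ell/T+\sigma R(\ell/T)^a$ & \\[2pt]
Linear decay, Theorem~\ref{thm:main} & $LR^2/T+\sigma R(\ell/T)^a$ & $\ell\le\sqrt T$\\[2pt]
Step decay, Theorem~\ref{thm:step} & $LR^2/T+\sigma R(\ell/T)^a$ & $\ell\lesssim T/\log^2T$\\[2pt]
Long steps, Theorem~\ref{thm:long} & $(2/\rho)^kLR^2/T+6^k\sigma R(\ell/T)^a$ & $2^k(k+1)\ell^2\lesssim T$\\[2pt]
$q$ replacements, Theorem~\ref{thm:corrupt} & as above, with $\ell+q$ for $\ell$ & \\[2pt]
Lower bound, Proposition~\ref{prop:lower} & $\min\{LR^2/(HT),\,\sigma R(H\ell/T)^a\}$ & $1\le H\lesssim T/\ell$\\
\bottomrule
\end{tabular}
\end{table}

Clipping levels below the gradient norm have been analyzed before, for example in \cite{koloskova,gaash,khah,boost}. For exact gradients, the two deterministic terms of Theorem~\ref{thm:main} correspond to those of Koloskova et al.\ \cite{koloskova}. Counting the clipped steps is an idea used by Gaash et al.\ \cite{gaash}. Our long steps follow the silver schedule of Altschuler and Parrilo \cite{silver}. Long steps for stochastic gradient methods, and their cost in samples, are studied in \cite{near,cost}; see also \cite{gs}. Our contribution there is to handle clipping, infinite variance and corruption. Methods with momentum attain an optimization term $\widetilde O(LR^2/T^2)$ \cite{gorbunov,nguyen}; all results here concern the update without momentum. The horizon is known throughout; see \cite{peng} for the other case.

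\section{Theoretical guarantee}
We use the assumptions of \cite[Theorem~1]{jiang}. Let $(\F_t)$ be a filtration such that $x_t$ is $\F_{t-1}$-measurable and $g_t$ is $\F_t$-measurable, and let $\Et=\E[\,\cdot\mid\F_{t-1}]$. The letter $C$ denotes a universal constant, independent also of $p$, whose value may change. Numerical constants are not optimized.

\begin{assumption}\label{as:f}
The function $f:\R^d\to\R$ is convex, and $\nabla f$ is $L$-Lipschitz with $L>0$. It has a minimizer $x^\star$ with value $f^\star$, and $\norm{x_1-x^\star}\le R$ for a known $R>0$.
\end{assumption}

\begin{assumption}\label{as:g}
There are $1<p\le2$ and $\sigma\ge0$ such that, almost surely,
\[
\Et g_t=\nabla f(x_t),\qquad \Et\norm{g_t-\nabla f(x_t)}^p\le\sigma^p.
\]
\end{assumption}

Let $\clip(g,\lambda)=\lambda g/\max\{\lambda,\norm g\}$. Every upper bound below is for Algorithm~\ref{alg}, with a schedule fixed before the run.

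\begin{algorithm}[t]
\caption{Clipped SGD}\label{alg}
\begin{algorithmic}[1]
\Require $x_1$, horizon $T$, learning rates $\eta_t$, clipping levels $\lambda_t$
\For{$t=1,\ldots,T$}
\State Draw one stochastic gradient $g_t$ at $x_t$
\State $x_{t+1}=x_t-\eta_t\clip(g_t,\lambda_t)$
\EndFor
\State \Return $x_{T+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and \ref{as:g} hold, let $T\ge1$ and $\delta\in(0,1)$, and put
\begin{equation}\label{eq:par}
\ell=\log\frac8\delta,\qquad
\lambda=\max\Bigl\{\frac{LR}{\ell},\ \sigma(T/\ell)^{1/p}\Bigr\},\qquad
\eta=\frac{R}{32\lambda\ell}.
\end{equation}
If $\lambda_t=\lambda$ and $\eta_t=\eta(T-t+1)/T$, then with probability at least $1-\delta$,
\[
f(x_{T+1})-f^\star\le C\Bigl[\frac{LR^2}{T}+\frac{LR^2\ell^2}{T^2}+\sigma R\Bigl(\frac\ell T\Bigr)^a\Bigr].
\]
\end{theorem}

This is the algorithm of \cite{jiang}, with $LR/\ell$ replacing $4LR$ in the clipping level. For $T\ge\ell$, the optimization term of \eqref{eq:old} improves by a factor of order $\min\{\ell,T/\ell\}$.

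\section{Clipped SGD with other schedules}
\subsection{Step decay}
The term $LR^2\ell^2/T^2$ comes from the end of the run, where linear decay halves the learning rate within $O(\ell)$ steps. We therefore take a halving schedule, in the style of Jain et al.\ \cite{jain}, and give every stage a minimum length.

\begin{theorem}\label{thm:step}
In the setting of Theorem~\ref{thm:main}, keep \eqref{eq:par} and put
\[
J=\max\Bigl\{1,\Bigl\lfloor\frac{\sqrt{T/\ell}}{128}\Bigr\rfloor\Bigr\},\qquad
N_i=\Bigl\lceil\frac T4\Bigl(2^{-i}+\frac1J\Bigr)\Bigr\rceil\ \ (1\le i<J),\qquad
N_0=T-\sum_{i=1}^{J-1}N_i.
\]
For $i=0,\ldots,J-1$, take $N_i$ steps with $\eta_t=2^{-i}\eta$ and $\lambda_t=\lambda$. With probability at least $1-\delta$,
\[
f(x_{T+1})-f^\star\le C\Bigl[\frac{LR^2}{T}+LR^2\,2^{-\sqrt{T/\ell}/128}+\sigma R\Bigl(\frac\ell T\Bigr)^a\Bigr].
\]
\end{theorem}

For accuracy $\epsilon\le LR^2/2$, the number of oracle calls is thus
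\[
O\Bigl(\frac{LR^2}\epsilon+\ell\log^2\frac{LR^2}\epsilon+\ell\Bigl(\frac{\sigma R}\epsilon\Bigr)^{1/a}\Bigr),
\]
whereas \eqref{eq:old} leads to the product $\ell LR^2/\epsilon$.

\subsection{Long steps}
Let $\rho=1+\sqrt2$ and $\eta,\gamma>0$. A \emph{block of level $0$ with cap $\gamma$} is a single step with $\eta_t=\eta$ and $\lambda_t=3\gamma/\eta$. A block of level $j\ge1$ consists of a block of level $j-1$, a \emph{middle step} with
\[
\eta_t=\eta\rho^{j-2},\qquad \lambda_t=\gamma/\eta_t,
\]
and another block of level $j-1$. It has $2^{j+1}-1$ steps.

\begin{theorem}\label{thm:long}
Let Assumptions~\ref{as:f} and \ref{as:g} hold, let $\delta\in(0,1)$, $\ell=\log(8/\delta)$ and $B=2^{11}$. Fix an integer $k\ge0$ with $T\ge B^32^k(k+1)\ell^2$, and put
\[
\eta=\min\Bigl\{\frac1{32L},\frac{R}{B^2(3\rho)^k\sigma T^{1/p}\ell^a}\Bigr\},\qquad
\gamma_i=\frac{2^{-i}R}{B\ell\sqrt{k+1}},\qquad
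m=\Bigl\lfloor\frac T{2^{k+3}}\Bigr\rfloor.
\]
For $i=0,\ldots,k-1$, run $m$ blocks of level $k-i$ with cap $\gamma_i$. For the remaining $T'\ge T/2$ steps, use the schedule of Theorem~\ref{thm:main} with $(2^{-k}R,T')$ in place of $(R,T)$. With probability at least $1-\delta$,
\[
f(x_{T+1})-f^\star\le C\Bigl[\Bigl(\frac2\rho\Bigr)^k\frac{LR^2}{T}+6^k\sigma R\Bigl(\frac\ell T\Bigr)^a\Bigr].
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\beta=\log_2\rho>1.27$, $\eo=LR^2/T$ and $\es=\sigma R(\ell/T)^a$. If $T\ge B^3\ell^2$, a suitable $k$ in Theorem~\ref{thm:long} gives, with probability at least $1-\delta$,
\[
f(x_{T+1})-f^\star\le C\Bigl[\frac{LR^2(\ell^2\log T)^{\beta-1}}{T^\beta}+\eo^{10/11}\es^{1/11}+\es\Bigr].
\]
\end{corollary}

For $\ell^2\log T=o(T)$, the error is therefore $o(LR^2/T)$ whenever the statistical term is. The exponent $\beta$ is the best one for noiseless, unclipped gradient descent with predetermined learning rates \cite{ye,jeong}. We do not claim that the factor $6^k$ is optimal, or that it competes with bounds in expectation under finite variance.

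\section{Adversarially corrupted gradients}
We use the corruption model of \cite[Section~4]{jiang}. The algorithm receives an $\F_t$-measurable vector $\widetilde g_t$ instead of $g_t$, and almost surely $\widetilde g_t\ne g_t$ for at most $q$ indices, where $q$ is known. The adversary may thus see the past and the current clean sample.

\begin{theorem}\label{thm:corrupt}
In this model, Theorems~\ref{thm:main}--\ref{thm:long} and Corollary~\ref{cor} hold with $\Gamma=\ell+q$ in place of $\ell$ in the parameters, conditions and bounds.
\end{theorem}

The optimization term in \cite[Theorem~4]{jiang} is $LR^2\Gamma/T$. With step decay, it now stays at $O(LR^2/T)$ for $\Gamma$ up to order $T/\log^2T$. For a corrupted fraction $\varepsilon=q/T\ge\ell/T$, the term $LR^2\varepsilon$ becomes $LR^2(1/T+2^{-\Omega(1/\sqrt\varepsilon)})$.

\section{A lower bound for all schedules}
The next bound allows learning rates of any size, and schedules that are adaptive or random.

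\begin{proposition}\label{prop:lower}
Fix $L,R,\sigma>0$, $1<p\le2$ and $0<\delta\le1/16$. Let $b=\log(1/(4\delta))$ and $1\le H\le T/b$. There is an instance in $\R^{T+1}$ satisfying Assumptions~\ref{as:f} and \ref{as:g} such that, for all $\F_{t-1}$-measurable $\eta_t\ge0$ and $\lambda_t>0$, Algorithm~\ref{alg} obeys
\[
\Prob\Bigl\{f(x_{T+1})-f^\star\ge\frac1{512}\min\Bigl\{\frac{LR^2}{HT},\ \sigma R\Bigl(\frac{Hb}T\Bigr)^a\Bigr\}\Bigr\}\ge2\delta.
\]
\end{proposition}

Suppose that, for every $\sigma$, some schedule guarantees error $\varphi LR^2+C_0\sigma R(b/T)^a$ with probability $1-\delta$, where $C_0\ge1$. Take $H=(1024C_0)^{1/a}$ and choose $\sigma$ to equalize the two terms of the minimum. For $T\ge Hb$ we get $\varphi\ge1/(1024HT)$. Hence the term $LR^2/T$ in Theorems~\ref{thm:main} and \ref{thm:step} is optimal among bounds with the optimal statistical term. The same comparison shows that some exponential growth in $k$ of the noise factor in Theorem~\ref{thm:long} is necessary. We do not close the gap between the necessary factor $(\rho/2)^{ak}$ and our $6^k$.

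\appendix
\section{Useful lemmas}
All upper bounds are proved in the corrupted model, with $\Gamma=\ell+q>2$ in place of $\ell$ in the parameters. This proves Theorem~\ref{thm:corrupt} as well, and $q=0$ is the clean case. Write $\Delta(x)=f(x)-f^\star$ and $h_t=\nabla f(x_t)$. An \emph{interval} is a set of consecutive steps $\{u,\ldots,v-1\}$. Its iterates are $x_u,\ldots,x_v$, and its endpoint is $x_v$.

\subsection{Smoothness and Lipschitz envelopes}
We use the standard inequality \cite[Theorem~2.1.5]{nesterov}
\begin{equation}\label{eq:coco}
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac{\norm{\nabla f(x)-\nabla f(y)}^2}{2L}.
\end{equation}
It implies that $x\mapsto x-s\nabla f(x)$ is nonexpansive for $0\le s\le1/L$. Together with smoothness, it also gives
\begin{equation}\label{eq:gap}
\norm{\nabla f(x)}^2\le2L\Delta(x),\qquad \Delta(x)\le2\Delta(z)+L\norm{x-z}^2.
\end{equation}
A step $y^+=y-s\nabla f(y)$ with $0<s\le1/L$ satisfies $f(y^+)\le f(y)$ and $2s(f(y^+)-f(z))\le\norm{y-z}^2-\norm{y^+-z}^2$ for every $z$. So if such steps lead from $y$ to $y'$, and their learning rates sum to $S$, then
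\begin{equation}\label{eq:gd}
f(y')\le f(z)+\frac{\norm{y-z}^2}{2S}.
\end{equation}
For $G>0$, let $f_G(x)=\min_y\{f(y)+G\norm{x-y}\}$ be the classical Pasch--Hausdorff envelope. It is convex and $G$-Lipschitz, and $f_G\ge f^\star$.

\begin{lemma}\label{lem:env}
The function $f_G$ is differentiable, and for all $x,u$,
\[
f_G(x+u)\le f_G(x)+\ip{\nabla f_G(x)}u+\frac L2\norm u^2,\qquad
\ip{\nabla f_G(x)}{\nabla f(x)}\ge\min\{G,\norm{\nabla f(x)}\}^2.
\]
\end{lemma}
\begin{proof}
Let $y$ attain the minimum at $x$; it exists because $f$ is bounded below. Then
\[
f_G(x+u)\le f(y+u)+G\norm{x-y}\le f_G(x)+\ip{\nabla f(y)}u+\tfrac L2\norm u^2.
\]
Since $f_G$ is convex, it is differentiable at $x$ with gradient $\nabla f(y)$. If $\norm{\nabla f(x)}\le G$, we may take $y=x$. Otherwise $y\ne x$ and $\nabla f(y)=G(x-y)/\norm{x-y}$. Monotonicity of $\nabla f$ then gives $\ip{\nabla f(y)}{\nabla f(x)}\ge\norm{\nabla f(y)}^2=G^2$.
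\end{proof}

\subsection{Clipping error}
Let $\alpha_t(g)=\lambda_t/\max\{\lambda_t,\norm g\}$, and define
\[
\theta_t=\begin{cases}1,&\norm{h_t}\le\frac34\lambda_t,\\ \Et\alpha_t(g_t),&\text{otherwise},\end{cases}
\qquad
\begin{aligned}
e_t^0&=\clip(g_t,\lambda_t)-\theta_th_t,\\
e_t&=\clip(\widetilde g_t,\lambda_t)-\theta_th_t.
\end{aligned}
\]
The effective learning rate $s_t=\eta_t\theta_t\in(0,\eta_t]$ is predictable, that is, $\F_{t-1}$-measurable. The update reads
\begin{equation}\label{eq:update}
d_t:=x_{t+1}-x_t=-s_th_t-\eta_te_t,\qquad \norm{d_t}\le\eta_t\lambda_t.
\end{equation}

\begin{lemma}\label{lem:clip}
If $\lambda_t\ge8\sigma$, then
\[
\norm{\Et e_t^0}\le4\sigma^p\lambda_t^{1-p},\qquad
\Et\norm{e_t^0}^p\le(3\sigma)^p,\qquad
\max\{\norm{e_t^0},\norm{e_t}\}\le3\lambda_t.
\]
Moreover, $\theta_t\norm{h_t}\ge\frac23\lambda_t$ whenever $\norm{h_t}>\frac34\lambda_t$.
\end{lemma}
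\begin{proof}
Drop the index $t$. Let $\xi=g-h$ and $w=\clip(g,\lambda)-\clip(h,\lambda)$. Clipping is a projection, so $\norm w\le\norm\xi$.

If $\norm h\le\frac34\lambda$, then $e^0=w$ and $\E e^0=\E[\clip(g,\lambda)-g]$. The last integrand has norm at most $\norm\xi$ and vanishes unless $\norm\xi>\lambda/4$. Hence $\norm{\E e^0}\le(\lambda/4)^{1-p}\sigma^p$, and all claims follow.

Now let $\norm h>\frac34\lambda$. Then $\E e^0=\E[\alpha(g)\xi]=\E[(\alpha(g)-\alpha(h))\xi]$. The function $\alpha$ is $(1/\lambda)$-Lipschitz with values in $(0,1]$, so
\[
\norm{\E e^0}\le\E\min\{\norm\xi,\norm\xi^2/\lambda\}\le\sigma^p\lambda^{1-p}\le\sigma.
\]
From $e^0=w-\E w+\E e^0$ we get $\norm{e^0}\le\norm\xi+2\sigma$, which gives the moment bound. From $\theta h=\E\clip(g,\lambda)-\E e^0$ we get $\theta\norm h\le2\lambda$, which gives the uniform bounds. Finally, Jensen's inequality yields $\theta\ge\lambda/(\max\{\lambda,\norm h\}+\sigma)$, and the denominator is at most $(\frac43+\frac16)\norm h=\frac32\norm h$.
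\end{proof}

\subsection{A concentration inequality}
\begin{lemma}\label{lem:conc}
Suppose $\lambda_t\ge8\sigma$. Let $\tau_t\in(0,\lambda_t]$ be deterministic with $\sum_t(\sigma/\tau_t)^p\le\Gamma$, and let $v_t$ be predictable with $\norm{v_t}\le1$. With probability at least $1-\delta/8$,
\[
\sum_t\min\Bigl\{9,\frac{\norm{e_t}^2}{\tau_t^2}\Bigr\}\le36\Gamma
\qquad\text{and}\qquad
\sum_{t\in I}\frac{\ip{e_t}{v_t}}{\lambda_t}\le36\Gamma\quad\text{for every interval }I.
\]
\end{lemma}
\begin{proof}
Put $\kappa_t=(\sigma/\tau_t)^p$, $Z_t=\min\{1,\norm{e_t^0}^2/(9\tau_t^2)\}$ and $Y_t=\ip{e_t^0}{v_t}/(3\lambda_t)$. Lemma~\ref{lem:clip} gives $Y_t^2\le Z_t\le1$, $\Et Z_t\le\kappa_t$ and $|\Et Y_t|\le\frac43\kappa_t$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
\[
\Et\exp(Z_t)\le\exp(2\kappa_t),\qquad \Et\exp(\pm Y_t)\le\exp(3\kappa_t).
\]
Apply Ville's maximal inequality to the three resulting supermartingales. Outside an event of probability $3\exp(-2\ell)\le\delta/8$, we have $\sum_tZ_t\le2\Gamma+2\ell$, and every prefix sum of $Y_t$ has absolute value at most $3\Gamma+2\ell$. Replacing $e_t^0$ by $e_t$ changes at most $q$ terms, each by at most $1$. The two bounds thus become $4\Gamma$ and $5\Gamma$. An interval sum is the difference of two prefix sums, so the claims follow.
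\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
We first prove a bound for any schedule made of sufficiently long stages. Let $M=4096$, and let $\lambda,\eta$ be given by \eqref{eq:par} with $\Gamma$ in place of $\ell$. Note that $\eta\le1/(32L)$ and $T(\sigma/\lambda)^p\le\Gamma$.

\begin{lemma}\label{lem:stage}
Suppose $\lambda_t=\lambda$, and the run begins with stages $i=0,\ldots,J-1$, where stage $i$ has $N_i\ge M\Gamma$ steps with $2^{-i-1}\eta\le\eta_t\le2^{-i}\eta$. Let $X_i$ be the iterate after $i$ stages. Let $z_0$ be $\F_0$-measurable with $\norm{x_1-z_0}\le R$. With probability at least $1-\delta/4$,
\[
\Delta(X_J)\le4\Delta(z_0)+C\Bigl[\max_{i<J}\frac{2^{-i}R\lambda\Gamma}{N_i}+LR^2\max_{i<J}4^{-i}2^{-N_i/(M\Gamma)}+4^{-J}LR^2\Bigr].
\]
This does not require $\norm{x_1-x^\star}\le R$.
\end{lemma}

For $J=0$ the maxima are read as zero and the claim is \eqref{eq:gap}. Let $J\ge1$, so that $T\ge64\Gamma$ and $\lambda\ge8\sigma$. Put
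\[
R_i=2^{-i}R,\qquad \gamma_i=2^{-i}\eta\lambda=\frac{R_i}{32\Gamma}.
\]
We apply Lemma~\ref{lem:conc} twice with $\tau_t=\lambda$, and work on the intersection of the two events.

\subsection{Comparison with a noiseless sequence}
In stage $i$, start a sequence $y_t$ at $X_i$ and let $y_{t+1}=y_t-s_t\nabla f(y_t)$. It uses the effective learning rates of the actual run. We compare the two sequences by nonexpansiveness, as in stability analyses \cite{hardt}. Let $z_{i+1}$ be the last point of this sequence, and let $r_i=\norm{X_i-z_i}$.

The vector $w_t=x_t-s_th_t-y_{t+1}$ is predictable, $\norm{w_t}\le\norm{x_t-y_t}$, and $x_{t+1}-y_{t+1}=w_t-\eta_te_t$. The function $\phi(u)=\sqrt{1+\norm u^2}-1$ is $1$-Lipschitz, $1$-smooth and increasing in $\norm u$. Therefore
\[
\phi\Bigl(\frac{x_{t+1}-y_{t+1}}{\gamma_i}\Bigr)\le\phi\Bigl(\frac{x_t-y_t}{\gamma_i}\Bigr)+\frac{\ip{e_t}{v_t}}\lambda+\frac{\norm{e_t}^2}{2\lambda^2},
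\qquad v_t=-\frac{\eta_t\lambda}{\gamma_i}\nabla\phi\Bigl(\frac{w_t}{\gamma_i}\Bigr).
\]
Apply Lemma~\ref{lem:conc} to this $v_t$, over all stages at once. Summing from the start of stage $i$ gives $\phi((x_t-y_t)/\gamma_i)\le54\Gamma$, so
\begin{equation}\label{eq:track}
\norm{x_t-y_t}\le55\Gamma\gamma_i\le2R_i.
\end{equation}
Summing over all stages shows that the numbers $\phi_i=\phi((X_{i+1}-z_{i+1})/\gamma_i)$ have sum at most $54\Gamma$. Hence $\sum_ir_{i+1}^2/\gamma_i^2=\sum_i(\phi_i^2+2\phi_i)\le(55\Gamma)^2$. Since $\gamma_i=R_{i+1}/(16\Gamma)$,
\begin{equation}\label{eq:budget}
\sum_{i=0}^J\frac{r_i^2}{R_i^2}\le1+\Bigl(\frac{55}{16}\Bigr)^2\le16.
\end{equation}

\subsection{Counting the large gradients}
We next bound the sum of the $s_t$ in stage $i$ from below. Put
\[
n=\Bigl\lfloor\frac{N_i}{M\Gamma}\Bigr\rfloor\ge1,\qquad
G_0=\lambda+\frac{\Delta(z_i)}{R_i}+9LR_i2^{-n},\qquad G_j=2^jG_0.
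\]
By \eqref{eq:gap} and $r_i\le4R_i$, we have $\Delta(y_t)\le\Delta(X_i)\le2\Delta(z_i)+16LR_i^2$. With \eqref{eq:track}, every step of the stage satisfies
\begin{equation}\label{eq:top}
\norm{h_t}\le\sqrt{4L\Delta(z_i)+32L^2R_i^2}+2LR_i\le\frac{\Delta(z_i)}{R_i}+9LR_i\le G_n.
\end{equation}
Also, Lemma~\ref{lem:clip} and $\eta_t\lambda\ge\gamma_i/2$ show that
\begin{equation}\label{eq:slow}
s_t\ge\frac{\gamma_i}{3G}\qquad\text{whenever }G\ge\max\{\lambda,\norm{h_t}\}.
\end{equation}

Consider the potential
\[
V(x)=\sum_{j=0}^{n-1}\frac{f_{G_j}(x)-f^\star}{G_j},
\]
which is determined at the start of the stage. It is nonnegative and $n$-Lipschitz. Since $f_G(X_i)-f^\star\le\Delta(z_i)+Gr_i$, we have $V(X_i)\le5nR_i=160n\Gamma\gamma_i$. By Lemma~\ref{lem:env} and $L\norm{d_t}^2/G_0\le L\gamma_i^2/\lambda\le\gamma_i/32$,
\[
V(x_{t+1})\le V(x_t)-s_t\ip{\nabla V(x_t)}{h_t}-\eta_t\ip{\nabla V(x_t)}{e_t}+\frac{\gamma_i}{32}.
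\]
The quantity $s_t\ip{\nabla V(x_t)}{h_t}$ is always nonnegative. If $\norm{h_t}>G_0$, then \eqref{eq:top} gives $j<n$ with $G_j<\norm{h_t}\le2G_j$. Lemma~\ref{lem:env} and \eqref{eq:slow} then give $s_t\ip{\nabla V(x_t)}{h_t}\ge s_tG_j\ge\gamma_i/6$.

Let $N'$ count these steps. Apply Lemma~\ref{lem:conc} a second time, with $v_t=-\eta_t\lambda\nabla V(x_t)/(n\gamma_i)$ in stage $i$. Summing over the stage gives
\[
\frac{N'}6\le160n\Gamma+36n\Gamma+\frac{N_i}{32},
\qquad\text{so}\qquad
N'\le\Bigl(\frac{1176}{4096}+\frac3{16}\Bigr)N_i\le\frac{N_i}2.
\]
Applying \eqref{eq:slow} to the other steps, we find that the $s_t$ of stage $i$ sum to at least $N_i\gamma_i/(6G_0)$.

\subsection{Bounding the last iterate}
Inequality \eqref{eq:gd} for the sequence $y_t$ now gives
\[
\Delta(z_{i+1})-\Delta(z_i)\le\frac{3r_i^2G_0}{N_i\gamma_i}
=96\,\frac{r_i^2}{R_i^2}\,\frac\Gamma{N_i}\bigl(\lambda R_i+\Delta(z_i)+9LR_i^22^{-n}\bigr).
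\]
Sum over $i$ and use \eqref{eq:budget}. The coefficients of the terms $\Delta(z_i)$ on the right sum to at most $96\cdot16/M<1/2$. Therefore
\[
\max_{i\le J}\Delta(z_i)\le2\Delta(z_0)+C\max_{i<J}\Bigl(\frac{R_i\lambda\Gamma}{N_i}+LR_i^22^{-N_i/(M\Gamma)}\Bigr).
\]
Since $\Delta(X_J)\le2\Delta(z_J)+16LR_J^2$, Lemma~\ref{lem:stage} follows.

For linear decay, let $J\ge0$ be the least integer with $2^{-J}T<4M\Gamma$. For $i<J$, let stage $i$ consist of the steps with $2^{-i-1}T<T-t+1\le2^{-i}T$. Then $N_i\ge2^{-i-2}T\ge M\Gamma$. The first maximum in Lemma~\ref{lem:stage} is at most $4R\lambda\Gamma/T$. The other two terms are at most $CLR^2\Gamma^2/T^2$, by $2^{-y}\le2/y^2$ and the choice of $J$.

Fewer than $4M\Gamma$ steps follow $X_J$, each of length at most $2^{-J}R/(32\Gamma)$. So $\norm{x_{T+1}-X_J}\le CR\Gamma/T$. By \eqref{eq:gap} and the definition of $\lambda$, with probability at least $1-\delta/4$,
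\begin{equation}\label{eq:general}
\Delta(x_{T+1})\le8\Delta(z_0)+C\Bigl[\frac{LR^2}T+\frac{LR^2\Gamma^2}{T^2}+\sigma R\Bigl(\frac\Gamma T\Bigr)^a\Bigr].
\end{equation}
Taking $z_0=x^\star$ proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:step}}
If $T<128^2\Gamma$, the iterates travel at most $T\eta\lambda\le512R$. Then $\Delta(x_{T+1})\le CLR^2$, which is covered by the middle term of the bound.

Otherwise $J^2\le T/(4M\Gamma)$ and $\sum_{i\ge1}N_i\le T/2+J\le3T/4$. Every stage, including stage $0$, thus has $N_i\ge2^{-i}T/4$ and $N_i\ge T/(4J)\ge M\Gamma J$. Lemma~\ref{lem:stage} with $z_0=x^\star$ gives
\[
\Delta(x_{T+1})\le C\bigl(R\lambda\Gamma/T+2^{-J}LR^2\bigr).
\]
Substituting $\lambda$ and $J$ completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:long}}
Let $A_j=\eta\rho^j$ and $\mu=1+\rho^2$. We use the identities
\[
\rho^2=2\rho+1,\qquad \rho-1=1+1/\rho=\sqrt2,\qquad \mu=2+2\rho=2\sqrt2\rho.
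\]
The learning rates of a level-$j$ block sum to $A_j$, and for $j\ge1$ its middle step has learning rate $A_{j-1}/\rho$. The \emph{sub-blocks} of a block are the blocks in its recursive definition, including itself. Let $w_t=3$ for steps of level $0$ and $w_t=1$ for middle steps, so that $\eta_t\lambda_t=w_t\gamma$.

For an interval $I=\{u,\ldots,v-1\}$, define
\begin{equation}\label{eq:W}
\begin{aligned}
W_I(z)&=\norm{x_v-z}^2-\norm{x_u-z}^2-2\sum_{t\in I}\eta_t\ip{e_t}{z-x_t}\\
&=\sum_{t\in I}\bigl(\norm{d_t}^2-2s_t\ip{h_t}{x_t-z}\bigr).
\end{aligned}
\end{equation}
The two expressions agree by \eqref{eq:update}. For a single step, convexity gives
\begin{equation}\label{eq:single}
W_{\{t\}}(z)+2s_t\bigl(f(x_t)-f(z)\bigr)\le\norm{d_t}^2.
\end{equation}
We say that $z$ is \emph{below} $I$ if $f(z)\le f(x)$ for every iterate $x$ of $I$.

\subsection{A pathwise inequality for one block}
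Clipping changes the learning rates inside a block, so the usual analysis of the silver schedule does not apply. The next lemma shows that the block still makes progress.

\begin{lemma}\label{lem:block}
Let $\mathcal B$ be a block of level $n$ with cap $\gamma$ and endpoint $x^+$, where $\eta\le1/(32L)$ and $\lambda_t\ge8\sigma$. Suppose $\norm{e_t}\le\tau$ on $\mathcal B$, where $0<\tau\le\gamma/(600\mu^n\eta)$. If $z$ is below $\mathcal B$, then
\[
W_{\mathcal B}(z)\le-\min\Bigl\{A_n\bigl(f(x^+)-f(z)\bigr),\frac{\gamma^2}8\Bigr\}+\frac{\gamma^2}{\tau^2}\sum_{t\in\mathcal B}\norm{e_t}^2.
\]
\end{lemma}
\begin{proof}
With maxima over $t\in\mathcal B$, put
\[
D_1=\max\frac{\norm{d_t}}{w_t},\qquad D_2=300\mu^n\eta\max\norm{e_t},\qquad D=\max\{D_1,D_2\},\qquad \bar e=\frac{D}{300\mu^n\eta}.
\]
Then $D_2\le\gamma/2$, $D\le\gamma$, $\norm{e_t}\le\bar e$ and $\eta_t\bar e\le D/300$. Define
\[
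E_0=2\eta\bar eD,\qquad E_j=\mu E_{j-1}+10(2\rho)^j\eta\bar eD.
\]
Since $2\rho/\mu=2^{-1/2}$, we have $E_j\le27\mu^j\eta\bar eD\le D^2/10$ for $j\le n$.

Call step $t$ \emph{large} if $\eta_t\norm{h_t}>\frac34w_tD$. Call a sub-block \emph{regular} if it has no large step. A step that is not large has $\norm{h_t}\le\frac34\lambda_t$, and hence $s_t=\eta_t$. Below, $x'$ is the endpoint of the sub-block under discussion and $h'=\nabla f(x')$.

\medskip\noindent\emph{Step 1. If $s_t=\eta_t$ throughout a sub-block $I$ of level $j$, then for every $y\in\R^d$,}
\begin{equation}\label{eq:cert}
W_I(y)+2A_j\bigl(f(x')-f(y)\bigr)+A_j^2\norm{h'}^2\le E_j.
\end{equation}
This step is a perturbed form of the recursive gluing of \cite{silver}; see also \cite{zj,gsw}.

For any step $t$ of level $0$, whatever the value of $s_t$, inequalities \eqref{eq:single} and \eqref{eq:coco} give
\begin{equation}\label{eq:base}
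\begin{aligned}
W_{\{t\}}(y)+2s_t\bigl(f(x_{t+1})-f(y)\bigr)+s_t^2\norm{h_{t+1}}^2
&\le\norm{d_t+s_th_{t+1}}^2-\frac{s_t}L\norm{h_{t+1}-h_t}^2\\
&\le2\eta^2\norm{e_t}^2\le E_0.
\end{aligned}
\end{equation}
Here we used $d_t+s_th_{t+1}=s_t(h_{t+1}-h_t)-\eta e_t$ and $2s_t\le1/L$. This covers $j=0$.

For $j\ge1$, let $I$ have halves $I_1,I_2$ and middle step $t$. Put $A=A_{j-1}=\rho\eta_t$. The path from $x_t$ to $x'$ has length at most $P=3\cdot2^jD$. The first expression in \eqref{eq:W}, followed by convexity, gives
\begin{align*}
W_{I_2}(x_t)+W_{I_2}(x')
&\ge2\ip{d_t}{x'-x_t}-2\norm{d_t}^2-2A\bar eP\\
&\ge-2\eta_t\bigl(f(x')-f(x_t)\bigr)-2\norm{d_t}^2-2(A+\eta_t)\bar eP.
\end{align*}
The induction hypothesis for $I_2$ at $y=x_t$ and at $y=x'$ therefore yields
\[
2(A-\eta_t)\bigl(f(x')-f(x_t)\bigr)+2A^2\norm{h'}^2\le2\norm{d_t}^2+2E_{j-1}+2(A+\eta_t)\bar eP.
\]
Multiply this by $\rho$. Add \eqref{eq:single} and the induction hypotheses for $I_1$ and $I_2$, all three at the given point $y$. Since $\rho(A-\eta_t)=A+\eta_t$, the terms in $f(x_t)$ cancel. Since $2A+\eta_t=A_j$ and $1+2\rho=\rho^2$, the left side of \eqref{eq:cert} is at most
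\[
\mu E_{j-1}+\rho^2\bigl(\norm{d_t}^2-\norm{\eta_th_t}^2\bigr)+6\sqrt2(2\rho)^j\eta\bar eD.
\]
As $\eta_th_t=-d_t-\eta_te_t$, the middle term is at most $2\rho^2\eta_t\bar eD\le(2\rho)^j\eta\bar eD$. This proves \eqref{eq:cert}.

\medskip\noindent\emph{Step 2. If the middle step $t$ of a sub-block of level $j\ge1$ is not large, then its right half is regular.}

We use induction on $j$. For $0\le i<j$, let $Q_i$ be the sub-block of level $i$ that starts at step $t+1$. The block $Q_0$ is regular, because $\eta\le\rho\eta_t$ gives
\[
\eta\norm{h_{t+1}}\le\eta\norm{h_t}+\eta LD\le\bigl(\tfrac34\rho+\tfrac1{32}\bigr)D\le\tfrac94D.
\]
Suppose $Q_i$ is regular and $i\le j-2$, so that $A_i\le\eta_t$. With $x'$ the endpoint of $Q_i$,
\begin{align*}
W_{Q_i}(x_t)&\ge\norm{x'-x_t}^2-D^2-12(2\rho)^i\eta\bar eD\ge\norm{x'-x_t}^2-\tfrac{26}{25}D^2,\\
2A_i\bigl(f(x')-f(x_t)\bigr)&\ge2A_i\ip{h_t}{x'-x_t}\ge-\tfrac9{16}D^2-\norm{x'-x_t}^2.
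\end{align*}
So \eqref{eq:cert} at $y=x_t$ gives $A_i^2\norm{h'}^2\le2D^2$. The middle step of $Q_{i+1}$ has gradient $h'$ and learning rate $A_i/\rho$. It is not large, since $\sqrt2/\rho<3/4$. As $i+1<j$, the induction hypothesis shows that the right half of $Q_{i+1}$ is regular, and hence so is $Q_{i+1}$. Thus $Q_{j-1}$ is regular.

\medskip\noindent\emph{Step 3. For a sub-block $I$ of level $j$, put $\psi_I=\min\{D,A_j\norm{h'}/\rho\}^2$. If $I$ is not regular, then}
\begin{equation}\label{eq:diss}
W_I(z)+\psi_I\le-D^2+E_j.
\end{equation}
For $j=0$, the only step $t$ is large. Lemma~\ref{lem:clip} gives $s_t\norm{h_t}\ge\min\{\frac94D,2\gamma\}\ge2D$. Hence $s_t\norm{h_{t+1}}\ge2D-3\eta LD\ge\frac32D$, and \eqref{eq:base} implies \eqref{eq:diss}.

For $j\ge1$, let $I$ have halves $I_1,I_2$ and middle step $t$. We claim that
\[
W_{I_1}(z)+\psi_{I_1}\le-D^2+E_{j-1},\qquad
W_{\{t\}}(z)\le\psi_{I_1}+2\eta_t\bar eD,\qquad
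W_{I_2}(z)+\psi_I\le E_{j-1}.
\]
Their sum implies \eqref{eq:diss}.

The first claim is the induction hypothesis if $I_1$ is not regular. If $I_1$ is regular, then $t$ is large by Step~2. So $A_{j-1}^2\norm{h_t}^2\ge\frac9{16}\rho^2D^2\ge2D^2$, and the claim follows from \eqref{eq:cert}.

The second claim follows from \eqref{eq:single}, because $\norm{d_t}\le\sqrt{\psi_{I_1}}+\eta_t\bar e$, and both $\norm{d_t}$ and $\sqrt{\psi_{I_1}}$ are at most $D$.

For the third claim, use \eqref{eq:cert} and $\psi_I\le A_{j-1}^2\norm{h'}^2$ if $I_2$ is regular. Otherwise use the induction hypothesis and $\psi_I\le D^2$.

\medskip\noindent\emph{Step 4. Conclusion.}
If $D\le\gamma/2$, then $s_t=\eta_t$ throughout $\mathcal B$. Indeed, Lemma~\ref{lem:clip} would otherwise give $\norm{d_t}\ge\frac23w_t\gamma-D/300>w_tD$ for some $t$. If $D>D_2$, the step attaining $D_1$ has $\eta_t\norm{h_t}\ge w_tD-D/300$, so it is large. Steps~1 and 3 therefore give
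\begin{align*}
W_{\mathcal B}(z)&\le-2A_n\bigl(f(x^+)-f(z)\bigr)+D^2/10&&\text{if }D\le\gamma/2,\\
W_{\mathcal B}(z)&\le-9D^2/10&&\text{if }D>D_2.
\end{align*}
If $D=D_2$, use the first bound and $D_2\le\gamma\max\norm{e_t}/\tau$. If $D_2<D\le\gamma/2$, average the two bounds. If $D>\gamma/2$, use the second.
\end{proof}

\subsection{One stage of long steps}
Stage $i$ consists of the $m$ blocks of level $k-i$. Let $X_i$ be the iterate after $i$ stages and let $R_i=2^{-i}R$. In stage $i$, set $\tau_t=\gamma_i/(600\mu^{k-i}\eta)\le\lambda_t$. Since $(k+1)(8/9)^k\le4$, we have $\sqrt{k+1}\,\mu^k\le2(3\rho)^k$. The choice of $\eta$ then gives
\[
\tau_t\ge\frac{R}{1200B\Gamma(3\rho)^k\eta}\ge\sigma(T/\Gamma)^{1/p}\ge8\sigma.
\]
So Lemma~\ref{lem:conc} applies to the $k$ stages.

Let $\widehat x_t$ be the earliest iterate of least objective value in the current stage, up to time $t$. Let $z_0=x^\star$, and let $z_{i+1}$ be the value of $\widehat x_t$ at the endpoint of stage $i$. Apply Lemma~\ref{lem:conc} to the two predictable sequences
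\[
v_t=\frac{w_t}{6R_i}\clip(\widehat x_t-x_t,2R_i)
\qquad\text{and}\qquad
v_t=\frac{w_t}{6R_i}\clip(z_i-x_t,2R_i).
\]
We work on the intersection of the two events, which has probability at least $1-\delta/4$. We show that $\norm{X_i-z_i}\le R_i$ implies
\begin{equation}\label{eq:longstage}
\norm{X_{i+1}-z_{i+1}}\le R_{i+1},\qquad f(z_{i+1})\le f(z_i)+\frac{3R_i^2}{mA_{k-i}}.
\end{equation}

Call $t$ a \emph{spike} if $\norm{e_t}>\tau_t$. There are at most $36\Gamma$ spikes. Let $I=\{u,\ldots,v-1\}$ be an interval in stage $i$, and let $z$ be below $I$. Partition $I$ into the maximal spike-free sub-blocks contained in $I$ and the leftover steps. Each step is the center of exactly one sub-block. For a leftover step, that sub-block contains a spike or one of the steps $u$, $v-1$. Each step lies in at most $k+1$ sub-blocks, so there are at most $(k+1)(36\Gamma+2)$ leftover steps. By \eqref{eq:single}, each contributes at most $9\gamma_i^2$ to $W_I(z)$. Lemma~\ref{lem:block} bounds the rest, and we get
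\[
W_I(z)\le370(k+1)\Gamma\gamma_i^2-U_I(z).
\]
Here $U_I(z)\ge0$ is the sum of the minima in Lemma~\ref{lem:block} over the spike-free blocks of level $k-i$ in $I$.

Suppose also that $\norm{x_t-z}\le2R_i$ for $t\in I$, and that either $z=z_i$ or $z=\widehat x_t$ for all $t\in I$. Then Lemma~\ref{lem:conc} gives $2\sum_{t\in I}\eta_t\ip{e_t}{z-x_t}\le12\gamma_iR_i\cdot36\Gamma$. Since $432/B+370/B^2\le1/4$, identity \eqref{eq:W} yields
\begin{equation}\label{eq:fejer}
\norm{x_v-z}^2+U_I(z)\le\norm{x_u-z}^2+R_i^2/4.
\end{equation}

For the first part of \eqref{eq:longstage}, we show by induction on $v$ that $\norm{x_v-\widehat x_v}\le R_i/2$. Write $\widehat x_v=x_u$. Then $\widehat x_t=x_u$ for $u\le t\le v$, and $x_u$ is below $I$. So \eqref{eq:fejer} applies with $z=x_u$ and gives the claim.

For the second part, we may assume $f(z_{i+1})>f(z_i)$, so that $z_i$ is below the whole stage. Take $z=z_i$ and let $u$ be the first step of the stage. By induction on $v$, inequality \eqref{eq:fejer} gives $\norm{x_v-z_i}^2\le\frac54R_i^2$ throughout. At the end of the stage it gives
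\[
(m-36\Gamma)\min\bigl\{A_{k-i}\bigl(f(z_{i+1})-f(z_i)\bigr),\ \gamma_i^2/8\bigr\}\le\tfrac54R_i^2.
\]
We have $m\ge T/2^{k+4}\ge128B^2(k+1)\Gamma^2$. Hence $m-36\Gamma\ge m/2$ and $m\gamma_i^2/16\ge8R_i^2$. The minimum must therefore equal its first entry, and \eqref{eq:longstage} follows.

\subsection{Completion of the proof}
By \eqref{eq:longstage} and $\rho<4$, we have $\norm{X_k-z_k}\le2^{-k}R$ and
\[
\Delta(z_k)\le\frac{3R^2}{m\eta\rho^k}\sum_{i\ge0}\Bigl(\frac\rho4\Bigr)^i
\le C\Bigl(\frac2\rho\Bigr)^k\frac{R^2}{\eta T}
\le C\Bigl[\Bigl(\frac2\rho\Bigr)^k\frac{LR^2}T+6^k\sigma R\Bigl(\frac\Gamma T\Bigr)^a\Bigr].
\]
The $k$ stages use at most $m2^{k+2}\le T/2$ steps. Condition on their history, and apply \eqref{eq:general} to the remaining steps with comparison point $z_k$ and radius $2^{-k}R$. Since $\Gamma^2\le T$ and $4^{-k}\le(2/\rho)^k$, this gives the stated bound. The total failure probability is at most $\delta/2$.\hfill$\square$

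\subsection{Proof of Corollary~\ref{cor}}
If $\es\ge\eo$, take $k=0$. Otherwise take the largest $k$ with $T\ge B^32^k(k+1)\Gamma^2$ and $(3\rho)^k\es\le\eo$. Theorem~\ref{thm:long} then bounds the error by $C(2/\rho)^k\eo$.

If $k+1$ violates the first condition, then $2^{-k}\le C\Gamma^2\log T/T$. As $(2/\rho)^k=2^{-k(\beta-1)}$, we obtain the first term of the corollary. If $k+1$ violates the second condition, then $(\rho/2)^{11}\ge3\rho$ gives $(2/\rho)^k\le C(\es/\eo)^{1/11}$, and we obtain the second term.\hfill$\square$

\section{Proof of Proposition~\ref{prop:lower}}
The instance combines two classical ingredients. One coordinate has rare informative samples, as in \cite[Section~5]{jiang}. The other coordinates are noiseless, and they limit the learning rates through the extremal property of Chebyshev polynomials.

\subsection{The instance}
Put
\[
\kappa=\frac{Hb}{8T},\qquad G=\min\Bigl\{\frac{LR}{32HT},\frac{\sigma\kappa^a}2\Bigr\},\qquad
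\nu_i=L\sin^2\frac{i\pi}{2T}\ge\frac{Li^2}{T^2}\quad(0\le i\le T).
\]
Let $x_1=0$, and for $x=(x^{(0)},\ldots,x^{(T)})$ define
\[
f(x)=\chi(x^{(0)})+\sum_{i=1}^T\frac{\nu_i}2\Bigl(x^{(i)}-\frac R{2i}\Bigr)^2,\qquad
\chi(y)=\int_{R/2}^y\clip\Bigl(\frac{2G}R\Bigl(v-\frac R2\Bigr),G\Bigr)dv.
\]
Then $f$ is convex and $L$-smooth, $f^\star=0$, and $\norm{x^\star}^2\le(1+\pi^2/6)R^2/4\le R^2$. Also, $\chi(y)\ge GR/16$ for $y\le R/4$.

The oracle returns the exact partial derivatives in coordinates $1,\ldots,T$. In coordinate $0$ it returns $\chi'(x_t^{(0)})Z_t/\kappa$, where $Z_t\sim\operatorname{Bernoulli}(\kappa)$ is independent of $\F_{t-1}$. It is unbiased, and its central $p$-th moment is at most $2G^p\kappa^{1-p}\le\sigma^p$.

\subsection{A bound on the learning rates}
Write the update as $x_{t+1}=x_t-c_tg_t$, with $c_t=\eta_t\alpha_t(g_t)$. Let $P(\nu)=\prod_{t=1}^T(1-c_t\nu)$. Coordinate $i\ge1$ gives
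\[
f(x_{T+1})\ge\frac{\nu_iR^2}{8i^2}P(\nu_i)^2\ge\frac{LR^2}{8T^2}P(\nu_i)^2.
\]
Suppose $f(x_{T+1})\le LR^2/(8HT)$. Since $P(0)=1$ and $H\le T$, we then have $|P(\nu_i)|\le\sqrt{T/H}$ for $0\le i\le T$.

Let $u=L/H^2$. At the point $-u$, the $i$-th Lagrange basis polynomial for the nodes $\nu_0,\ldots,\nu_T$ has sign $(-1)^i$. The Chebyshev polynomial $\mathcal T_T$ satisfies $\mathcal T_T(1-2\nu_i/L)=(-1)^i$. Interpolating both polynomials gives
\[
\prod_{t=1}^T(1+c_tu)=P(-u)\le\sqrt{T/H}\ \mathcal T_T(1+2/H^2)\le\sqrt{T/H}\,\exp(2T/H).
\]
Take logarithms and use $\log(1+y)\ge(\log2)\min\{1,y\}$ for $y\ge0$. We have shown that
\begin{equation}\label{eq:cheb}
f(x_{T+1})\le\frac{LR^2}{8HT}\quad\Longrightarrow\quad\sum_{t=1}^T\min\{1,c_tu\}\le\frac{4T}H.
\end{equation}

\subsection{The failure event}
Let $\bar c_t$ be the value that $c_t$ takes if $Z_t=1$. It is predictable, and $\bar c_t\le c_t$ because $\norm{g_t}$ is largest when $Z_t=1$. Put $\omega_t=\min\{1,\bar c_tu\}$. Call step $t$ \emph{active} if $\sum_{s\le t}\omega_s\le4T/H$. An active step is \emph{long} if $\omega_t=1$, and \emph{short} otherwise. These labels are predictable, and there are at most $4T/H$ long steps.

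Let $\mathcal E$ be the event that $Z_t=0$ at every long step and
\[
\sum_{t\text{ short}}\frac{\bar c_tGZ_t}\kappa\le\frac R4.
\]
Let $\mathbb Q$ be the law of the run in which $Z_t$ is forced to be $0$ at long steps. Under $\mathbb Q$, the displayed sum has mean at most $4GT/(Hu)=4GHT/L\le R/8$. Markov's inequality gives $\mathbb Q(\mathcal E)\ge1/2$. For each value of the algorithm's random seed, every sequence $(Z_t)$ has $\Prob$-probability at least $(1-\kappa)^{4T/H}$ times its $\mathbb Q$-probability. Since $\kappa\le1/2$,
\[
\Prob(\mathcal E)\ge\tfrac12\exp(-8\kappa T/H)=\tfrac12\exp(-b)=2\delta.
\]

Fix a path in $\mathcal E$. If some step is not active, then $f(x_{T+1})>LR^2/(8HT)$ by \eqref{eq:cheb}. If all steps are active, then $x^{(0)}_{T+1}\le R/4$. In either case,
\[
f(x_{T+1})\ge\frac{GR}{16}\ge\frac1{512}\min\Bigl\{\frac{LR^2}{HT},\ \sigma R\Bigl(\frac{Hb}T\Bigr)^a\Bigr\}.
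\]
This completes the proof.\hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{jiang} W.~Jiang, H.~Bai, and Z.~Li. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555, 2026.
\bibitem{liu} Z.~Liu. On the last-iterate convergence of clipped gradient methods. arXiv:2610.21026, 2026.
\bibitem{nguyen} T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. Improved convergence in high probability of clipped gradient methods with heavy tailed noise. \emph{NeurIPS}, 2023.
\bibitem{zamani} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. \emph{SIAM Journal on Optimization}, 2025.
\bibitem{liuzhou} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024.
\bibitem{koloskova} A.~Koloskova, H.~Hendrikx, and S.~U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. \emph{ICML}, 2023.
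\bibitem{gaash} O.~Gaash, K.~Y. Levy, and Y.~Carmon. Convergence of clipped SGD on convex $(L_0,L_1)$-smooth functions. Preprint, 2025.
\bibitem{khah} S.~V. Khah, S.~Chezhegov, S.~Farahmand, S.~Horv\'ath, and E.~Gorbunov. Differentially private clipped-SGD: High-probability convergence with arbitrary clipping level. Preprint, 2025.
\bibitem{boost} Boosting your confidence with gradient clipping under heavy-tailed noise. arXiv:2612.51181.
\bibitem{silver} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization. \emph{Mathematical Programming}, 2025.
\bibitem{near} A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556.
\bibitem{cost} The sample cost of long gradient steps. arXiv:2612.50733.
\bibitem{gs} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
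\bibitem{gorbunov} E.~Gorbunov, M.~Danilova, and A.~Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381, 2026.
\bibitem{jain} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
\bibitem{ye} Y.~Ye and K.~Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.
\bibitem{jeong} Y.~Jeong and Y.~Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
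\bibitem{zj} Z.~Zhang and R.~Jiang. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024.
\bibitem{gsw} B.~Grimmer, K.~Shu, and A.~L. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.
\end{thebibliography}
\end{document}
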